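# Recovering Incomplete Graph Signals Before the Time-Varying Graph Can Be Learned: The Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smooth signals on an unknown time-varying graph with $N$ nodes are observed in noise at $n$ instants, each entry with probability $p$. We determine how closely the missing entries can be recovered, relative to an oracle that knows every graph. For $K$ arbitrary weighted graphs, unknown change points and bounded signal-to-noise ratio, the minimax excess mean-squared error in high dimension is

$$\min\Big\{1,\ \frac{K\log N}{np}+\sqrt{\frac{K\log N}{n}}\Big\},$$

up to a factor logarithmic in the rate itself. No bound on sparsity, degree, rank or condition number is assumed. Thus, for any fixed accuracy, order $\log N$ observations of each node per graph are necessary and sufficient. Identifying edges takes $1/p$ times as many signals, so near-oracle recovery is possible when most pairs of nodes have never been observed together. We also find the rate under a budget of edge changes, and prove a scale-free guarantee that covers noiseless data. The estimators take exponential time. A convex program attains $\sqrt{K\log N/(np^2)}$, and polynomials of polylogarithmic degree can improve on it only by polylogarithmic factors.

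## I. Introduction

When the graph is known, the missing values of a smooth graph signal are recovered by Laplacian-regularized interpolation [2]. In practice the graph has to be inferred [3], often from the same incomplete records [4], and it may change while they are collected. Peng and Shen [1] treat these difficulties together by optimizing jointly over the signals and a sequence of Laplacians. Their motivation is that the two tasks should help each other, especially when most entries are missing. Their main error bound, however, concerns the Laplacians, and it requires a sample size at least proportional to the number of edges. It leaves a basic question open: *how much does ignorance of the graph cost in signal recovery?*

Existing theory suggests a cost governed by $np^2$, the expected number of times that two given nodes are seen together. This is the effective sample size of covariance methods for missing data [6], [7]. For attractive Gaussian models, condition-number assumptions can be removed when the data are complete [8], [9]. Matrix completion succeeds with few observations per row, but relies on low rank or similar latent structure [10], [11]. Signal estimation with an unknown topology has also been studied for a given finite list of candidate graphs [5].

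We show that for graph signals the relevant quantity is $np$, the expected number of times that a single node is seen. This holds on every weighted graph. Table I gives a comparison.

**Table I. Comparison of related guarantees**

| Work | Target | Structure assumed | Data required |
|---|---|---|---|
| [1] | Laplacians | sparse, bounded spectrum | $n\gtrsim(\#\text{edges})\log N$ |
| [6] | precision matrix | sparse, well conditioned | at least $np^2\gtrsim\log N$ |
| [9] | precision matrix | attractive | $p=1$, $n\gtrsim\log N$ |
| [10] | missing entries | low rank, incoherent | $np\gtrsim\text{rank}\cdot\operatorname{polylog}N$ |
| This paper | missing entries | any $K$ weighted graphs | $np\gtrsim K\log N$ |

The contributions are the following.

1. We determine the minimax regret for piecewise-constant graph sequences and for sequences with a budget of edge changes (Theorems 1 and 2). The bounds match up to a factor $\log(1/\epsilon)$ at accuracy $\epsilon$.
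2. We prove two tools behind this rate. One is a Frobenius-norm compression bound for Laplacian pseudo-inverses. The other is a fast-rate oracle inequality that passes from observed to missing entries (Propositions 1 and 2).
3. We show that logarithmically many observations per node still suffice when the signal-to-noise ratio is unbounded (Theorem 3).
4. We show that the scale $np^2$ does govern edge recovery and low-degree computation (Theorem 4).

Several ideas come from earlier work. The unbiased edge update in Proposition 1 is that of Bravo-Hermsdorff and Gunderson [13], and a related martingale appears in [14]. We add a worst-case bound and its statistical use. Proposition 2 builds on the analysis of tempered posteriors [15] and the stability of exponential weights [16]. Theorem 3 uses spectral sparsifiers [17] and the mixture bound of Yang and Barron [18]. Theorem 4(iii) adapts the cumulant method of [19], [20]. Its hard instance is a Gaussian mixture with missing entries, whose clustering thresholds are studied by Even [12].

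***Synopsis:*** Section II defines the model and the regret. Section III constructs the estimator, Section IV states the guarantees, and Section V concludes. All proofs are in the appendices.

***Notations:*** We write $[N]=\{1,\dots,N\}$, $A^\dagger$ for the pseudo-inverse, and $\|A\|_2$, $\|A\|_F$, $\|A\|_{\max}$ for the spectral, Frobenius and entrywise norms. The mean of $F$ under a distribution $\pi$ is $\pi[F]$. The letters $c,C$ denote positive absolute constants, and $C_\gamma$ depends only on $\gamma$.

## II. Signal Models and Problem Formulation

### A. Graph Signal Model

Graphs are connected and undirected, with positive weights and vertex set $[N]$, $N\ge2$. For a Laplacian $L$, put $\Sigma=L^\dagger$. The effective resistances are $R_{ij}=\Sigma_{ii}+\Sigma_{jj}-2\Sigma_{ij}$, and $\operatorname{tr}\Sigma=N^{-1}\sum_{i<j}R_{ij}$.

A graph sequence $\theta=(L_1,\dots,L_n)$ generates

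$$x_t=g_t+c_t\mathbf 1,\qquad y_t=x_t+\sigma\xi_t,\tag{1}$$

where all $g_t\sim\mathcal N(0,L_t^\dagger)$ and $\xi_t\sim\mathcal N(0,I)$ are independent. Each entry $e=(i,t)$ belongs to the observed set $\Omega$ independently with probability $p$. We observe $\Omega$ and $y_\Omega$, and write $M_t=\{i:(i,t)\in\Omega\}$. The values of $p$ and $\sigma$ are known.

Smoothness says nothing about the common level of a signal, so the offsets $c_t$ are arbitrary. They may depend on the $g_t$, but not on the noise or the mask. The model of [1] has $c_t=0$. An estimator is *shift-equivariant* if adding a constant to one signal adds it to the estimates for that signal and changes nothing else.

Fix $e=(i,t)$ with $M=M_t\setminus\{i\}$ nonempty. The *oracle* value $\mu_e^\theta$ is the $i$th coordinate of the minimizer of

$$\sigma^{-2}\sum_{j\in M}(y_{jt}-x_j)^2+x^TL_tx .\tag{2}$$

For $\sigma=0$ it is the harmonic extension. This is what the objective of [1] returns when it is given the true Laplacians.

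Attach a pendant vertex to every node by a resistance $\sigma^2$. For $|A|\ge2$, let $P_A$ be the Kron reduction (Schur complement) of this network onto the pendant vertices of $A$. It is again a Laplacian [21], and $P_A\preceq\sigma^{-2}I$ if $\sigma>0$. The differences of the entries of $y_A$ have density proportional to $\exp(-\frac12y_A^TP_Ay_A)$.

Let $f_\theta(y_\Omega)$ be the product of these densities over $t$, with $A=M_t$. Signals with $|M_t|\le1$ contribute the factor one. Gaussian conditioning gives the following facts for a fixed mask, where $A=M\cup\{i\}$ and $v_e^\theta=1/[P_A]_{ii}$.

- **(F1)** We have $[P_Ay_A]_i=(y_e-\mu_e^\theta)/v_e^\theta$. In particular, $\mu_e^\theta$ is a convex combination of $(y_{jt})_{j\in M}$.
- **(F2)** Under $\theta$, the residual $y_e-\mu_e^\theta$ is $\mathcal N(0,v_e^\theta)$. It is independent of all within-signal differences of $y_{\Omega\setminus e}$. Its density is $f_\theta(y_{\Omega\cup e})/f_\theta(y_{\Omega\setminus e})$.
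- **(F3)** The oracle is the best shift-equivariant estimator of $x_e$ from $y_{\Omega\setminus e}$, and its risk is $v_e^\theta-\sigma^2$. Hence $\sigma^2\le v_e^\theta\le2\sigma^2+\max_jR_{ij}$.

The true sequence is $\theta^*$, and we omit the superscript for it.

### B. Problem Formulation

Let $\mathcal U$ be the set of missing entries $(i,t)$ with $M_t\neq\emptyset$. Define the regret and the minimax regret by

$$\operatorname{Reg}(\hat x,\theta^*)=\sup_{\text{offsets}}\frac1{nN}\,\mathbb E\sum_{e\in\mathcal U}\big[(\hat x_e-x_e)^2-(\mu_e-x_e)^2\big],\qquad \mathcal M(\mathcal C)=\inf_{\hat x}\sup_{\theta^*\in\mathcal C}\operatorname{Reg}(\hat x,\theta^*).$$

For a shift-equivariant estimator the offsets play no role, and (F2) gives

$$\operatorname{Reg}(\hat x,\theta^*)=\frac1{nN}\,\mathbb E\sum_{e\in\mathcal U}(\hat x_e-\mu_e)^2.\tag{3}$$

Our upper bounds therefore apply to the zero-offset model of [1]. Our regret lower bounds hold for all estimators in model (1), and for all shift-equivariant estimators in the zero-offset model.

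An *edit* inserts, deletes or reweights one edge between consecutive instants. Among sequences whose effective resistances are all at most $\gamma$, we consider two classes.

- $\mathcal P(K,\gamma)$ contains the sequences that are constant on each of at most $K$ intervals, called *epochs*. The epochs are unknown, and the graphs may be dense.
- $\mathcal S(S,\gamma)$ contains the sequences for which the number of edges of $L_1$ plus the total number of edits is at most $S$. The graph may change at every instant.

For these classes we normalize $\sigma=1$, so $\gamma$ is a signal-to-noise ratio. One may take $\gamma=4\nu$, where $\nu$ is the largest signal variance, as in [1]. It places no bound on degrees or on the condition number.

## III. Signal Recovery via a Tempered Posterior over Graphs

### A. Graph Compression

The estimator averages over a finite family of graph sequences. The following result keeps that family small.

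**Proposition 1.** *For every graph and every integer $m\ge120N$, there is a connected reweighted subgraph with at most $m$ edges whose Laplacian $\tilde L$ satisfies*

$$\operatorname{tr}\tilde L^\dagger\le2\operatorname{tr}L^\dagger,\qquad \|\tilde L^\dagger-L^\dagger\|_F^2\le\frac{114\,(\operatorname{tr}L^\dagger)^2}{m}.$$

*Proof:* See Appendix A.

**Remark 1.** The guarantee of a spectral sparsifier gives only $O((N/m)\|L^\dagger\|_F^2)$. This is larger by a factor of order $N$ when a few low frequencies dominate, which is the case in which interpolation from sparse samples is most useful.

### B. Recovery Algorithm

**Algorithm 1** (tempered posterior interpolation, $\sigma=1$)

*Input:* the data, a finite family $\Theta$ of sequences with resistances at most $\gamma$, and $\epsilon\in(0,\frac12]$.

1. Set $V=\gamma+2$, $T^2=4V\log(1/\epsilon)$ and $\beta=1/T^2$.
2. Form the distribution $\pi_\Omega(\theta)\propto f_\theta(y_\Omega)^\beta$ on $\Theta$.
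3. For each $e=(i,t)\in\mathcal U$, let $\bar y$ be the mean of the observed entries at time $t$. Let $G_e=\{\theta\in\Theta:|\mu_e^\theta-\bar y|\le2T\}$.
4. Output $\hat x_e=\pi_\Omega[\mu_e^\theta\mid G_e]$, or $\bar y$ if $G_e$ is empty.

The algorithm is shift-equivariant. Put $\mathsf{KL}(\theta^*,\theta)=\mathbb E\log(f_{\theta^*}(y_\Omega)/f_\theta(y_\Omega))$, where the expectation includes the mask.

**Proposition 2.** *If $\theta^*$ has resistances at most $\gamma$, then Algorithm 1 satisfies*

$$\operatorname{Reg}(\hat x,\theta^*)\le C_\gamma\Big[\epsilon+\frac{\log(1/\epsilon)\log|\Theta|+\min_{\theta\in\Theta}\mathsf{KL}(\theta^*,\theta)}{npN}\Big].$$

*Proof:* See Appendix B.

**Remark 2.** The denominator is the expected number of observed *entries*, not the number of signals. No entries are held out, so the estimator competes with an oracle that uses the whole mask.

### C. Complexity Analysis

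Algorithm 1 takes $|\Theta|\operatorname{poly}(N,n)$ operations, and the families used below are exponentially large. Its role is to establish the statistical limit. Theorem 4 gives evidence that efficient methods cannot reach this limit when $p$ is small.

## IV. Theoretical Guarantees

### A. Minimax Regret

**Theorem 1.** *Let $\sigma=1$, $\epsilon\in(0,\frac12]$ and $\Lambda=\log(Nn)\log(1/\epsilon)$. For all $N,n,p,K,S$ and $\gamma$,*

$$\mathcal M(\mathcal P(K,\gamma))\le C_\gamma\Big[\epsilon+\frac{K\Lambda}{np}+\sqrt{\frac{K\Lambda}{n}}\Big],\qquad \mathcal M(\mathcal S(S,\gamma))\le C_\gamma\Big[\epsilon+\frac{S\Lambda}{npN}\Big].$$

*Proof:* See Appendix C.

The lower bounds concern the high-dimensional regime.

**Assumption 1.** We have $\sigma=1$, $\gamma\ge3$, $N^{-1/4}\le p\le\frac12$ and $1\le n/K\le N^{1/4}$, and $N$ exceeds an absolute constant.

**Theorem 2.** *Under Assumption 1, with $S=2NK$,*

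$$\mathcal M(\mathcal P(K,\gamma))\ge c\min\Big\{1,\frac{K\log N}{np}+\sqrt{\frac{K\log N}{n}}\Big\},\qquad \mathcal M(\mathcal S(S,\gamma))\ge c\min\Big\{1,\frac{S\log N}{npN}\Big\}.$$

*Proof:* See Appendix D.

**Remark 3.** Let $r$ be either minimum in Theorem 2, and let $n$ be at most polynomial in $N$. Taking $\epsilon=r/2$ gives $r\lesssim\mathcal M\lesssim r\log(2/r)$. Up to a factor $\log(1/\epsilon)$, regret $\epsilon$ therefore requires

$$\Big(\frac1{p\epsilon}+\frac1{\epsilon^2}\Big)\log N\quad\text{signals per epoch.}$$

Missing data stop affecting the rate once $\epsilon\le p$. In the edit model, each edit costs about $\epsilon^{-1}\log N$ observed entries, however large the change in weight.

**Remark 4.** The two terms arise as follows. A covariance error on the diagonal is seen with probability $p$, and one off the diagonal with probability $p^2$. The diagonal has only $N$ entries and can be encoded accurately. By Proposition 1, a further $m$ edges describe the rest with divergence $O(pN/m)$ per observed entry. Balancing this against the estimation cost $Km\log N/(npN)$ cancels $p$.

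### B. Arbitrary Signal-to-Noise Ratios

On a long path, or without noise, $\gamma$ is not bounded. The natural unit of error at entry $e$ is then the oracle's own predictive variance $v_e$.

**Theorem 3.** *Let $\sigma\ge0$, $W\ge3$ and $\Lambda_W=\log(Nn\log W)$. Consider all sequences with edge weights in $[1/W,W]$ that consist of at most $K$ intervals, start each interval from an arbitrary graph, and undergo at most $S$ edits in total within the intervals. There is a randomized estimator such that, for every such sequence,*

$$\frac1{nN}\,\mathbb E\sum_{e\in\mathcal U}\min\Big\{1,\frac{(\hat x_e-\mu_e)^2}{v_e}\Big\}\le C\Big(\frac{K\Lambda_W}{np}\Big)^{1/4}+C\Big(\frac{S\Lambda_W}{npN}\Big)^{1/2}.$$

*Proof:* See Appendix E.

Weights ranging from $2^{-N}$ to $2^N$ affect only the constant.

### C. Edge Recovery and Efficient Computation

**Theorem 4.** *Let $\sigma=1$.*

*(i) Let $N$ be odd. Let the graph be a fixed star together with a uniformly random perfect matching of its leaves, with unit weights, constant in time. Let the signal vanish at the center. Any procedure that lists $(N-1)/2$ pairs finds at least half of the matching with probability at most $C(1+np^2)/\log N$.*

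*(ii) If the epochs are known, a polynomial-time estimator has regret at most $C_\gamma\min\{1,\sqrt{K\log N/(np^2)}\}$ on $\mathcal P(K,\gamma)$.*

*(iii) Let Assumption 1 hold and $1\le D\le N^{1/20}$. Suppose that each $\hat x_e$ is a polynomial of degree at most $D$ in $y_\Omega$, with coefficients depending arbitrarily on $\Omega$. Then, even with known epochs, its worst-case regret on $\mathcal P(K,\gamma)$ is at least $cD^{-4}\min\{1,\sqrt{K/(np^2)}\}$.*

*Proof:* See Appendix F.

**Remark 5.** Take $K=1$, $p=N^{-1/10}$ and $n\approx p^{-3/2}$. The expected fraction of node pairs ever observed together is at most about $\sqrt p$, and edges cannot be identified in general. Estimators of logarithmic degree have worst-case regret at least $1/\operatorname{polylog}N$. Yet the minimax regret is $\sqrt p$, up to logarithmic factors.

## V. Conclusion

Signal recovery on an unknown time-varying graph is governed by how often each node is observed, whereas edge recovery is governed by how often each pair is observed. This gives a precise sense in which joint inference is powerful when most data are missing.

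Three questions remain. Theorems 1 and 2 differ by a factor $\log(1/\epsilon)$. The dependence on $\gamma$ and the exponents in Theorem 3 are not claimed to be sharp. Finally, Theorem 4(iii) concerns a restricted class of algorithms, and a reduction from a standard hardness assumption would strengthen it.

## Appendix A. Proof of Proposition 1

Let $\tau=\operatorname{tr}L^\dagger$. We modify one edge at a time. We stop as soon as at most $m$ edges remain, or the current pseudo-inverse $\Sigma$ has trace above $2\tau$.

Suppose that we have not stopped and that $k>m$ edges remain. For an edge $j$ with weight $w_j$ and incidence vector $b_j$, put $h_j=w_jb_j^T\Sigma b_j$ and $u_j=\sqrt{w_j}\,\Sigma b_j$. Then

$$\sum_jh_j=N-1,\qquad\sum_j\|u_j\|^2=\operatorname{tr}\Sigma\le2\tau .$$

Fewer than $4N\le k/2$ edges have $h_j>\frac14$, and fewer than $k/2$ have $\|u_j\|^2>4\tau/k$. Choose an edge with neither property.

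Multiplying its weight by $1+s$ changes $\Sigma$ by $-\frac{s}{1+sh_j}u_ju_j^T$, by the Sherman–Morrison formula. Take $s=-1$ or $s=1/(1-2h_j)$ with equal probability. The first choice deletes the edge, which is not a bridge because $h_j<1$. The two changes are $\pm u_ju_j^T/(1-h_j)$.

Thus $\Sigma$ is a martingale. Both the Frobenius norm and the absolute trace of its increment are at most $16\tau/(3k)$. The expected number of steps taken with $k$ edges is at most two. By orthogonality of increments, the final matrix $\tilde\Sigma$ satisfies

$$\mathbb E\|\tilde\Sigma-L^\dagger\|_F^2=\mathbb E(\operatorname{tr}\tilde\Sigma-\tau)^2\le\sum_{k>m}2\Big(\frac{16\tau}{3k}\Big)^2\le\frac{57\tau^2}m .$$

The trace exceeds $2\tau$ with probability at most $57/m<\frac14$. The squared Frobenius error exceeds $114\tau^2/m$ with probability at most $\frac12$. Some outcome avoids both events, and it has at most $m$ edges. $\square$

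## Appendix B. Proof of Proposition 2

We first control the observed entries, and then transfer the bound to the missing ones.

For a mask $\Omega$, a time $t$ with $|M_t|\ge2$, and $\theta\in\Theta$, put

$$\Delta_t=P^\theta_{M_t}-P^{\theta^*}_{M_t},\qquad H_t=P^\theta_{M_t}+P^{\theta^*}_{M_t}.$$

For $e=(i,t)\in\Omega$ define $\phi_e^\theta(\Omega)=[\Delta_ty_{M_t}]_i^2+[\Delta_t]_{ii}^2$. Set $\phi^\theta_e(\Omega)=0$ if $|M_t|=1$.

**Lemma 1.** *We have* $\ \mathbb E\sum_{e\in\Omega}\pi_\Omega[\phi_e^\theta(\Omega)]\le32\big(T^2\log|\Theta|+\min_{\theta\in\Theta}\mathsf{KL}(\theta^*,\theta)\big)$.

*Proof.* Regard $\Delta_t$ and $H_t$ as operators on $\mathbf 1^\perp$, and define

$$\Phi_\theta=\sum_{t:|M_t|\ge2}\Big(y_{M_t}^T\Delta_tH_t^{-1}\Delta_ty_{M_t}+\operatorname{tr}\big[(H_t^{-1}\Delta_t)^2\big]\Big).$$

Since $H_t\preceq2I$, each summand is at least $\frac12\|\Delta_ty_{M_t}\|^2+\frac14\|\Delta_t\|_F^2$. Hence $\sum_{e\in\Omega}\phi_e^\theta\le4\Phi_\theta$.

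Let $r_\theta=f_\theta(y_\Omega)/f_{\theta^*}(y_\Omega)$. We claim that for every fixed mask,

$$\mathbb E\big[r_\theta^{1/2}\exp(\Phi_\theta/16)\big]\le1.\tag{4}$$

The expression is invariant under linear changes of coordinates. Choose coordinates in which the two precision matrices are diagonal, with entries $1-u$ and $1+u$ for various $|u|<1$. A coordinate $z$ contributes $2u^2z^2+u^2$ to $\Phi_\theta$. The geometric mean of its two densities is $(1-u^2)^{1/4}$ times the standard normal density. Its factor in (4) is therefore

$$(1-u^2)^{1/4}(1-u^2/4)^{-1/2}\exp(u^2/16)\le(1-u^2)^{\frac14-\frac18-\frac1{16}}\le1 .$$

This proves (4).

Since $2\beta\le1$, Jensen's inequality gives $\mathbb E[r_\theta^\beta\exp(\beta\Phi_\theta/8)]\le1$. It also gives

$$\frac\beta8\,\pi_\Omega[\Phi_\theta]\le\log\sum_\theta r_\theta^\beta\exp(\beta\Phi_\theta/8)-\log\sum_\theta r_\theta^\beta .$$

The first term on the right has expectation at most $\log|\Theta|$. The second term, including its sign, has expectation at most $\beta\,\mathsf{KL}(\theta^*,\theta)$ for every $\theta\in\Theta$. $\square$

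**Lemma 2.** *Fix a mask $\Omega$ and $e\in\mathcal U$, and put $\Omega'=\Omega\cup\{e\}$. Then*

$$\mathbb E(\hat x_e-\mu_e)^2\le CV\epsilon+CV^3\,\mathbb E\,\pi_{\Omega'}[\phi_e^\theta(\Omega')].$$

*Proof.* Put $Z=\mu_e-\bar y$ and $\delta_\theta=\mu_e^\theta-\mu_e$. By (F1), $Z$ is a convex combination of differences $y_{jt}-y_{lt}$. It is therefore a centered Gaussian with variance at most $V$. On $\{|Z|>T\}$ we have $|\hat x_e-\mu_e|\le3|Z|$. By Cauchy–Schwarz, this event contributes at most

$$9\sqrt6\,V\exp(-T^2/(4V))=9\sqrt6\,V\epsilon .$$

Now suppose that $|Z|\le T$ and that the event $E=\{|y_e-\mu_e|\le\sqrt{v_e}\}$ holds. By (F2), $\pi_{\Omega'}$ is obtained from $\pi_\Omega$ by multiplying by

$$(v_e^\theta)^{-\beta/2}\exp\big(-\beta(y_e-\mu_e^\theta)^2/(2v_e^\theta)\big)$$

and normalizing. For $\theta\in G_e$ we have $|y_e-\mu_e^\theta|\le4T$ and $1\le v_e^\theta\le V\le T^2$. So this factor lies in $[\exp(-9),1]$ on $G_e$. There are two cases.

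- If $\pi_{\Omega'}(G_e)\ge\frac12$, then
$$(\hat x_e-\mu_e)^2\le\pi_\Omega[\delta_\theta^2\mid G_e]\le\exp(9)\,\pi_{\Omega'}[\delta_\theta^2\mid G_e]\le2\exp(9)\,\pi_{\Omega'}[\delta_\theta^2].$$
- Otherwise $\pi_{\Omega'}[\delta_\theta^2]\ge T^2/2$, because $|\delta_\theta|>T$ outside $G_e$. Then $(\hat x_e-\mu_e)^2\le9T^2\le18\,\pi_{\Omega'}[\delta_\theta^2]$.

For the mask $\Omega'$, (F1) gives

$$[\Delta_ty]_i=-\delta_\theta/v_e^\theta+(y_e-\mu_e)[\Delta_t]_{ii}.$$

Hence $\delta_\theta^2\le2V^3\phi_e^\theta(\Omega')$ on $E$. We have shown that

$$\mathbb 1_E\,\mathbb 1_{\{|Z|\le T\}}\,(\hat x_e-\mu_e)^2\le CV^3\,\pi_{\Omega'}[\phi_e^\theta(\Omega')].$$

By (F2), $E$ has probability above $\frac23$ and is independent of $(Z,\hat x_e-\mu_e)$. Taking expectations proves the lemma. $\square$

For a set $\omega$ not containing $e$, we have $\Pr(\Omega=\omega)\le p^{-1}\Pr(\Omega=\omega\cup\{e\})$. Sum Lemma 2 over $e$, average over masks, and use (3). This gives

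$$\operatorname{Reg}(\hat x,\theta^*)\le CV\epsilon+\frac{CV^3}{npN}\,\mathbb E\sum_{e\in\Omega}\pi_\Omega[\phi_e^\theta(\Omega)].$$

Lemma 1 completes the proof. $\square$

## Appendix C. Proof of Theorem 1

Consider two centered Gaussians whose covariance matrices, or whose precision matrices, are $A$ and $B$. The sum of their two Kullback–Leibler divergences is $\frac12\operatorname{tr}[A^{-1}(A-B)B^{-1}(A-B)]$. Consequently,

$$A,B\succeq I\quad\Longrightarrow\quad \mathrm{KL}\le\tfrac12\|A-B\|_F^2 .\tag{5}$$

Passing to differences can only reduce a divergence. With $E_t=L_t^\dagger-(L_t^*)^\dagger$, averaging (5) over the mask therefore gives

$$\mathsf{KL}(\theta^*,\theta)\le\frac12\sum_t\Big(p\sum_i[E_t]_{ii}^2+p^2\|E_t\|_F^2\Big).\tag{6}$$

Let $\eta=(VNn)^{-10}$. To *round* a graph, first cap its weights at $1/\eta$. Then raise each edge weight $w$ to the least integer power of $1+\eta$ that is at least $\max\{w,\eta\}$. At most $(VNn)^C$ values can result.

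**Lemma 3.** *If $\operatorname{tr}L^\dagger\le\gamma N$, rounding changes $L^\dagger$ by at most $1/n$ in Frobenius norm.*

*Proof.* Let $L'$ and $L''$ be the Laplacians after the two steps. Capping increases each edge resistance by at most $\eta$. For a unit vector $b\perp\mathbf 1$, the electrical flow with demand $b$ carries at most $\|b\|_1\le\sqrt N$ on each edge. Thomson's principle gives $0\le b^T(L'^\dagger-L^\dagger)b\le\eta N^3$. In particular, $\|L'^\dagger\|_2\le VN$. Next,

$$L'\preceq L''\preceq(1+\eta)\big(L'+\eta(NI-\mathbf{11}^T)\big)\preceq(1+3\eta VN^2)L'.$$

So $\|L''^\dagger-L'^\dagger\|_2\le3\eta V^2N^3$. The total Frobenius error is at most $4\eta V^2N^{7/2}\le1/n$. $\square$

*The class $\mathcal P(K,\gamma)$.* Fix $m\ge120N$. A graph with resistances at most $\gamma$ has $\operatorname{tr}\Sigma\le\gamma N/2$. Give it a signature with two parts: the rounding of a compression from Proposition 1, and the integers $\lfloor n\Sigma_{ii}\rfloor$ of the *original* graph. There are at most $(VNn)^{Cm}$ signatures.

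For each signature that occurs, choose one original graph as its representative. The pseudo-inverses of two graphs with the same signature differ by a matrix $E$ with

$$|E_{ii}|\le1/n,\qquad\|E\|_F^2\le C(\gamma^2N^2/m+n^{-2}).$$

Let $\Theta$ contain all sequences of representatives with at most $K$ epochs. Then $\log|\Theta|\le C_\gamma Km\log(Nn)$. Proposition 2 and (6) give

$$\operatorname{Reg}\le C_\gamma\Big[\epsilon+\frac{Km\Lambda}{npN}+\frac{pN}m+\frac1{n^2}\Big].$$

Take $m=\lceil N(120+p\sqrt{n/(K\Lambda)})\rceil$. The term $n^{-2}$ is absorbed by $K\Lambda/(np)$.

*The class $\mathcal S(S,\gamma)$.* Use the rounded sequence as the signature, and choose one member of the class for each signature. Rounding acts edge by edge, so a signature is described by at most $S$ triples (time, pair, value). Thus $\log|\Theta|\le C_\gamma S\log(Nn)$. Lemma 3 and (6) give $\min_\theta\mathsf{KL}(\theta^*,\theta)\le4/n$. Proposition 2 finishes the proof. $\square$

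## Appendix D. Proof of Theorem 2

Split time into $K$ known epochs of length at most $n_0=\lceil n/K\rceil\le2N^{1/4}$. We draw an independent random graph for each epoch and bound the average regret from below.

The constructions *tie* sets of vertices together by trees of infinite weight, so that tied vertices carry the same signal. This is legitimate for the following reason. As finite weights tend to infinity, the density of $y_\Omega$, the conditional moments of $x_e$ and the oracle risk all converge. Fatou's lemma then transfers the lower bound to finite weights. The limiting resistances are at most $2<\gamma$.

We use Fano's inequality in the following form. If two random objects have mutual information $\mathcal I$, and $\Pr_0$ is the product of their marginals, then every event $E$ satisfies

$$\Pr(E)\le\frac{\mathcal I+\log2}{\log(1/\Pr_0(E))}.\tag{7}$$

### D.1 The term $K\log N/(np)$

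Let $B=\lceil\sqrt N\rceil$ and $0<\eta\le1$. Fix a root, and choose the offsets so that its signal is zero. Give every other vertex an independent uniform label in $[B]$. Tie each label class together, and join it to the root by one edge of resistance $\eta$.

A vertex with label $b$ then carries the value $z_{bt}$, where all $z_{bt}\sim\mathcal N(0,\eta)$ are independent. The graphs are trees, so the sequences belong to both classes of the theorem.

*The oracle.* A missing non-root entry has $J\sim\mathrm{Bin}(N-2,p/B)$ observed classmates. Average them if $J\ge1$, and otherwise copy any observed entry. This has risk at most $3/(J+1)$, and the risk at the root is at most $3$. For $J\sim\mathrm{Bin}(k,q)$ we have $\mathbb E(J+1)^{-1}\le1/((k+1)q)$. So, by (F3),

$$\frac1{nN}\,\mathbb E\sum_{e\in\mathcal U}(\mu_e-x_e)^2\le\frac4{p\sqrt N}.\tag{8}$$

*The estimator.* Take $\eta=\min\{1,\log N/(4n_0p)\}$. Condition on $(i,t)\in\mathcal U$ for a non-root $i$, and reveal all the $z_{bs}$.

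Compared with pure noise, each observed entry of vertex $i$ contributes an expected divergence of $\eta/2$. So the data carry information at most $n_0p\eta/2\le\frac14\log B$ about its label. By (7), the posterior $(q_b)$ of that label satisfies $\mathbb E\max_bq_b\le\frac12$.

Since $(i,t)$ is missing, this posterior is independent of $(z_{bt})_b$. The Bayes risk at $(i,t)$ is therefore $\eta(1-\mathbb E\sum_bq_b^2)\ge\eta/2$.

Each entry lies in $\mathcal U$ with probability at least $\frac12-o(1)$. So the regret is at least $\eta/5-4/(p\sqrt N)$, which is at least $\eta/10$ under Assumption 1.

### D.2 The term $\sqrt{K\log N/n}$

Let $A$ be a large absolute integer, fixed below. Put

$$s=\lceil1/p\rceil,\qquad B=\Big\lfloor\frac N{2(A+1)s}\Big\rfloor,\qquad d=\Big\lceil10\sqrt{n_0/\log N}\Big\rceil .$$

For large $N$ we have $d/B\le N^{-3/5}$. Form the following tied clusters: $B$ *sources* of size $As$, $B$ *targets* of size $s$, and a root cluster containing the remaining vertices, of which there are at least $N/2$.

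Join every source and every target to the root with weight $1$. Join each target, with weights $1/d$, to an independent uniformly random set of $d$ sources. Let $z$ denote cluster values relative to the root. Its precision matrix is at least $I$.

Let the root values be independent $\mathcal N(0,\tau^2)$ variables. For fixed graphs and mask, the Bayes risk with known graphs tends to the oracle risk as $\tau\to\infty$. In this limit no entry contributes negative regret, so we may restrict attention to some of the entries.

Fix an instant $t$ and a target with neighbor set $\mathcal N$. Condition on the event that this target is entirely unobserved at $t$, while at least $pN/4$ root vertices are observed. This event has probability at least $\frac1{10}$. Put $a=\mathbf 1_{\mathcal N}/d$. The value of the target relative to the root is

$$\tfrac12a^Tz+\zeta,$$

where $\zeta\sim\mathcal N(0,\frac12)$ is independent of the other cluster values.

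*The oracle.* Estimate the root and each source by the mean of its observed entries, using the root estimate for an unobserved source. Give the root estimate weight $\frac12$ and each source in $\mathcal N$ weight $\frac1{2d}$. If source $u$ has $J_u$ observed entries, the risk is at most

$$\frac12+\frac4{pN}+\frac1{4d^2}\sum_{u\in\mathcal N}\mathbb E\frac2{J_u+1}\le\frac12+\frac4{pN}+\frac1{2Ad}.\tag{9}$$

*The estimator.* Reveal the root values, the neighbor sets of all other targets, and all cluster values at the other instants. Call this information $\mathcal D$. Also reveal all cluster values at time $t$ except that of our target. From now on $z$ denotes this last vector. The Bayes risk is

$$\tfrac12+\tfrac14\mathbb E(\hat z-a^Tz)^2,\qquad\text{where }\hat z=\mathbb E[a^Tz\mid\mathcal D,z].$$

We claim that

$$\mathbb E(\hat z-a^Tz)^2\ge c_1/d\tag{10}$$

for an absolute $c_1>0$ that does not depend on $A$.

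*Step 1: the neighbor set stays uncertain.* Let $Q$ be the precision matrix of the cluster values in the network with our target deleted. The full precision matrix differs from the block-diagonal matrix $Q\oplus2$ by a matrix of squared Frobenius norm $3/d$. By (5),

$$\mathcal I(\mathcal N;\mathcal D)\le\frac{3n_0}{2d}\le0.015\,d\log N .$$

Draw $\mathcal N'$ from the posterior of $\mathcal N$ given $\mathcal D$, conditionally independently of $\mathcal N$, and put $a'=\mathbf 1_{\mathcal N'}/d$. Two independent uniform $d$-sets share at least $d/2$ elements with probability at most $2^d(d/B)^{d/2}\le N^{-d/4}$. By (7), $|\mathcal N\cap\mathcal N'|\ge d/2$ has probability at most $\frac18$.

The average of $Q_{uu}$ over the sources is at most $2$, and $\mathcal N$ is independent of $Q$. So $\sum_{u\in\mathcal N}Q_{uu}>16d$ has probability at most $\frac18$.

Diagonal dominance gives $Q\preceq2\operatorname{Diag}(Q)$. Outside the two events above, Cauchy–Schwarz therefore yields

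$$(a-a')^TQ^{-1}(a-a')\ge\sum_{u\in\mathcal N\setminus\mathcal N'}\frac1{2d^2Q_{uu}}\ge\frac1{128d}.$$

*Step 2: a modified experiment.* Keep the function $\hat z$, but draw $z\sim\mathcal N(0,Q^{-1})$ independently of everything else given $Q$. Put $\rho=(128d)^{-1/2}$. Then $|(a-a')^Tz|\ge\rho$ with probability at least $\frac34\cdot0.3$.

The vectors $a$ and $a'$ are exchangeable given $(\mathcal D,z)$. Hence $|\hat z-a^Tz|\ge\rho/2$ with probability at least $0.11$. Since $\mathbb E\sum_ua_uz_u^2\le1$, this event and $\sum_ua_uz_u^2\le100$ hold together with probability at least $0.1$.

*Step 3: change of measure.* In the true experiment, $z$ has precision $Q+\operatorname{Diag}(a)-\frac12aa^T$, which lies between $Q$ and $Q+\operatorname{Diag}(a)$. Its density is therefore at least $\exp(-\frac12\sum_ua_uz_u^2)$ times the modified density. The event of Step 2 thus has true probability at least $0.1\exp(-50)$. This proves (10).

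Fix $A\ge8/c_1$. Since $4/(pN)=o(1/d)$, (9) and (10) give a conditional regret of at least $c_1/(8d)$ at each vertex of the target. Targets contain a constant fraction of all vertices. So the regret is at least $c/d$, which is at least a constant times $\min\{1,\sqrt{K\log N/n}\}$.

Taking the larger of the bounds from D.1 and D.2 proves the theorem. $\square$

## Appendix E. Proof of Theorem 3

We may assume $K\Lambda_W\le np$. Put $\alpha=\frac1{10}(K\Lambda_W/(np))^{1/4}$. We use the theorem of [17]: every weighted graph, connected or not, has a reweighted subgraph with at most $CN/\alpha^2$ edges and $L\preceq\tilde L\preceq(1+\alpha)L$.

*Step 1: a finite family.* In each interval, sparsify the subgraph of edges that are never edited there, and keep the edited edges. All resulting weights are at most $2NW$. Raise each weight $w$ to the least integer power of $1+\alpha$ that is at least $\max\{w,\alpha/(N^3W)\}$.

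Since $\|L_t^\dagger\|_2\le N^2W$, the result satisfies $L_t\preceq\tilde L_t\preceq(1+4\alpha)L_t$ for all $t$. The family $\Theta$ of all possible results has

$$\log|\Theta|\le C(KN/\alpha^2+S)\Lambda_W .$$

The covariances of the observed differences under $\theta^*$ and its approximation $\tilde\theta$ agree within a factor $1+4\alpha$. The identity preceding (5) then gives $\mathsf{KL}(\theta^*,\tilde\theta)\le8\alpha^2npN$.

Let $\bar f=|\Theta|^{-1}\sum_\theta f_\theta$. For a fixed mask $\omega$, let $k(\omega)$ be the divergence of $f_{\theta^*}(y_\omega)$ from $\bar f(y_\omega)$. Let $F(q)=\mathbb E\,k(\Omega_q)$, where $\Omega_q$ is a mask of rate $q$. Since $\bar f\ge f_{\tilde\theta}/|\Theta|$,

$$F(p)\le CnpN\rho,\qquad\rho=\sqrt{\frac{K\Lambda_W}{np}}+\frac{S\Lambda_W}{npN}.$$

We may assume $\rho<1$. Put $h=\sqrt\rho$.

*Step 2: the estimator.* Draw $q$ uniformly from $[(1-h)p,p]$. Keep each observed entry with probability $q/p$, which produces a mask $\Omega_q$. Let $\hat x_e$ be the median of the predictive law of $y_e$ given $y_{\Omega_q}$ under $\bar f$.

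Let $\mu_e'$ and $v_e'$ be the oracle quantities for $\Omega_q$. If the signal has no retained entry, put $v_e'=\infty$ and output any value.

By the chain rule, $\kappa_e=k(\Omega_q\cup e)-k(\Omega_q\setminus e)\ge0$ is the expected divergence of $\mathcal N(\mu_e',v_e')$ from this predictive law whenever $v'_e<\infty$. Differentiating the polynomial $F$ gives $F'(q)=\sum_e\mathbb E[\kappa_e\mid q]$. Therefore

$$\sum_e\mathbb E\kappa_e\le\frac{F(p)}{hp}\le CnNh .$$

The standard normal distribution function differs from $\frac12$ by at least $\frac13\min\{1,|z|\}$ at $z$. Pinsker's inequality now gives

$$\mathbb E\sum_{e\in\mathcal U,\ v_e'<\infty}\min\Big\{1,\frac{(\hat x_e-\mu_e')^2}{v_e'}\Big\}\le CnNh .\tag{11}$$

*Step 3: thinning barely affects the oracle.* Fix $\Omega$ and $e=(i,t)\in\mathcal U$. Let $M'\subseteq M_t$ be the retained set. Eliminating vertices by Kron reduction can only increase the weights between the remaining vertices. Thus

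$$1/v_e'\ge\sum_{j\in M'}\big|[P_{M_t\cup\{i\}}]_{ij}\big|.$$

The sum over all of $M_t$ equals $1/v_e$, so $\mathbb E[1-v_e/v_e']\le h$. Since $v_e\le v_e'$, it follows that $\Pr(v_e'>2v_e)\le2h$.

Given both masks, $\mathbb E(\mu_e-\mu_e')^2=v_e'-v_e$ by (F2). When $v_e'\le2v_e$, this is at most $2v_e(1-v_e/v_e')$, and in that case

$$\min\Big\{1,\frac{(\hat x_e-\mu_e)^2}{v_e}\Big\}\le4\min\Big\{1,\frac{(\hat x_e-\mu_e')^2}{v_e'}\Big\}+\frac{2(\mu_e-\mu_e')^2}{v_e}.$$

Together with (11), this bounds the average loss by $Ch=C\sqrt\rho$. $\square$

## Appendix F. Proof of Theorem 4

### F.1 Edge recovery

Let $m=(N-1)/2$. Given the matching, different pairs are independent, and the two noisy values in a pair have correlation $\frac15$. The one-vertex marginals do not depend on the matching. Comparing with the product of these marginals bounds the mutual information by

$$-\tfrac12mnp^2\log(1-\tfrac1{25})\le mnp^2/40.$$

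A fixed list of $m$ pairs contains at least half of a uniform matching with probability at most $2^mm^{-m/2}$. Now apply (7) for large $N$. For bounded $N$ the claim is trivial.

### F.2 The convex program

Consider an epoch of length $n_k$, and put $u=\log N/(n_kp^2)$. If $u>1$ or $n_k=1$, output $\bar y$. Its regret is at most $V$ per entry.

Otherwise let $\Gamma_{jl}=\mathbb E(y_{jt}-y_{lt})^2\le V$. For each $t$ in the epoch, use the other instants $s$ of the epoch to form

$$\hat\Gamma_{jl}=\frac1{(n_k-1)p^2}\sum_{s\ne t}\mathbb 1_{\{j,l\in M_s\}}(y_{js}-y_{ls})^2 .$$

Bernstein's inequality and a union bound give $\mathbb E\|\hat\Gamma-\Gamma\|_{\max}\le CV\sqrt u$.

Project $\hat\Gamma$, in this norm, onto the symmetric zero-diagonal matrices that are negative semidefinite on $\mathbf 1^\perp$. This is a semidefinite program. The set contains $\Gamma$, so the projection $\tilde\Gamma$ at most doubles the error.

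For $(i,t)\in\mathcal U$, minimize $\sum_jb_j\tilde\Gamma_{ij}-\frac12b^T\tilde\Gamma b$ over probability vectors $b$ on $M_t$, which is a convex problem. Output $\sum_jb_jy_{jt}$.

With $\Gamma$ in place of $\tilde\Gamma$, the objective equals $\mathbb E(y_{it}-b^Ty_t)^2$. By (F1) and (F3), it is minimized by the oracle weights. Since $\tilde\Gamma$ is independent of the differences at time $t$, the regret at this entry is at most $3\,\mathbb E\|\tilde\Gamma-\Gamma\|_{\max}$. Summing over epochs and using $\sum_k\sqrt{n_k}\le\sqrt{Kn}$ proves (ii).

### F.3 Low-degree estimators

Use the model of D.1 with

$$\lambda=\max\{1,n_0p^2\},\qquad\eta=\frac1{100D^4\sqrt\lambda}.$$

Fix a non-root entry $e$ and a mask that does not contain it. We apply [19, Theorem 2.2]: when a signal $x_\Omega$ is observed in independent standard Gaussian noise, every polynomial estimator of degree at most $D$ satisfies

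$$\mathbb E(\hat x_e-x_e)^2\ge\mathbb Ex_e^2-\sum_{|\alpha|\le D}\frac{\kappa_\alpha^2}{\alpha!}.$$

Here $\alpha$ ranges over multisets of observed entries, and $\kappa_\alpha$ is the joint cumulant of $x_e$ and $(x_{e'})_{e'\in\alpha}$. The theorem is stated for targets that are functions of $x_\Omega$. Applying it to $\mathbb E[x_e\mid x_\Omega]$ gives the form above.

As in [20], condition on the labels. The signal is then a centered Gaussian. By the law of total cumulance, $\kappa_\alpha=0$ unless $|\alpha|=2r-1$ is odd and $\alpha$ avoids the root.

In that case $\kappa_\alpha$ is $\eta^r$ times a sum over the pairings of $\alpha\cup\{e\}$ in which paired entries share an instant. There are at most $(2r-1)!!\le r^r$ pairings. Each defines a multigraph with $r$ edges, and its term is the joint cumulant of the $r$ indicators that the ends of an edge have equal labels.

This cumulant vanishes if the multigraph is disconnected or involves more than one epoch. It also vanishes if $r\ge2$ and there is a loop, and a loop is impossible for $r=1$ because $e\notin\Omega$.

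Otherwise let the multigraph have $\nu$ vertices. Every product of moments in the moment–cumulant formula is at most $B^{1-\nu}$, because the rank of edge sets is subadditive. The absolute coefficients sum to at most $r^r$. Hence

$$\kappa_\alpha^2\le\eta^{2r}r^{4r}N^{1-\nu}.$$

Suppose that a contributing $\alpha\cup\{e\}$ uses $\nu$ vertices and $u$ instants. Then $2\le\nu\le r+1$ and $1\le u\le r$. There are at most $N^{\nu-1}n_0^{u-1}(2r^2)^{2r-1}$ such multisets. Each instant used contains at least two distinct entries, so $\alpha$ is fully observed with probability at most $p^{2u-1}$.

Conditioning on $e\in\mathcal U$ rather than $e\notin\Omega$ increases this probability by a factor of at most $2\le1/p$. Averaging over the mask gives

$$\mathbb E\sum_{|\alpha|\le D}\kappa_\alpha^2\le\sum_{r=1}^D(4r^8\eta^2)^r\lambda^{r-1}\le\eta^2\sum_{r\ge1}4r^8\,2500^{1-r}\le5\eta^2 .$$

The risk at $e$ is thus at least $\eta-5\eta^2\ge\eta/2$. By (8), the regret is at least $\eta/5-4/(p\sqrt N)$. Under the hypotheses, $\eta p\sqrt N\ge cN^{1/20}$, so the regret is at least $\eta/10$. This proves (iii). $\square$
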